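# Exact minimax estimation of piecewise-smooth functions with many separated jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a piecewise-smooth function from $n$ equispaced observations with Gaussian noise of known variance, under quadratic loss at the design points. The function has Sobolev smoothness $m$ between jumps that are more than $\kappa$ apart and of size at least $S$. Both $\kappa$ and the bounded threshold $S$ may depend on $n$. We find the exact asymptotic minimax risk whenever $n\kappa S^2\to\infty$ or $n\kappa^{2m+1}\to\infty$. For fixed $S>0$ this allows as many as $o(n)$ jumps. The risk is equivalent to Pinsker's bound if and only if $n\kappa^{2m+1}\to\infty$. A single estimator, which does not use $m$, $\kappa$, $S$ or the Sobolev radius, attains the exact risk under either condition and remains rate optimal when both fail.

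*Key words:* adaptation; change points; exact constants; minimax splines; nonparametric regression; Pinsker's bound.

## 1 Introduction

Well logs, copy number profiles and long economic records often consist of a great many smooth stretches divided by abrupt changes. For such data the distance between changes may be comparable to the smoothing bandwidth, or much smaller. The errors made near the jumps are then a substantial part of the total error.

Optimality theory for piecewise-smooth regression has mostly concerned a bounded number of jumps. Abramovich, Antoniadis and Pensky (2006) considered the amalgam Sobolev ball $\mathcal H(m,R,\kappa,S)$ with fixed spacing $\kappa$ and fixed minimal jump size $S$. For known $m$, they obtained the rate $n^{-2m/(2m+1)}$ by detecting the jumps and fitting bridge regression splines between them (see also Antoniadis and Gijbels, 2002). The closest exact result that we know is due to Oudshoorn (1998). She showed in the white noise model that finitely many jumps do not change the constant of Pinsker (1980), whose regression version for smooth functions is due to Nussbaum (1985).

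Growing numbers of jumps have been studied at the level of rates for piecewise constant and piecewise polynomial signals (e.g. Gao, Han and Zhang, 2020; Chatterjee and Goswami, 2021). Those rates contain logarithmic factors. Lian (2008) obtained a rate free of logarithms for a restricted class of step functions without short segments.

In this paper $\kappa$ and a bounded $S$ vary with $n$. We prove that, if $n\kappa S^2\to\infty$ or $n\kappa^{2m+1}\to\infty$, the minimax risk at the design points over $\mathcal H(m,R,\kappa,S)$ is asymptotically

$$
\frac{\sigma^2}{n\kappa}\,\Gamma_m\!\left(\frac{nR\kappa^{2m+1}}{\sigma^2},\ \Psi_m\Big(\frac S\sigma\Big)\right).
$$

Here $\Gamma_m$ is determined by the spectrum of the Sobolev seminorm on an interval, and $\Psi_m\in(0,2]$ is the cost of one unknown jump location. The formula reduces to Pinsker's bound when $\kappa\gg n^{-1/(2m+1)}$, gives a strictly larger constant when $\kappa\asymp n^{-1/(2m+1)}$, and gives a slower rate below that scale. For known $\sigma$, it is attained without knowledge of any of the four parameters of the class.

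Our estimator retains the idea of detecting first and smoothing afterwards, with two additions. First, it averages over the possible positions of each jump. The advantage of Bayes rules for locating a jump goes back to Ibragimov and Khasminskii (1981); see Grønneberg, Hermansen and Hjort (2026) for regression. Second, it corrects the places where detection goes wrong. This is needed because $n\kappa S^2$ may grow too slowly for all the jumps to be found. We also use the minimax splines of Speckman (1985), the splitting of Gaussian observations as in Nemirovski (2000), and exponential weighting (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008).

Section 2 sets up the model and defines $\Psi_m$ and $\Gamma_m$. The estimator is constructed in Section 3, and the main result, Proposition 4.3, is stated in Section 4. Section 5 works out special cases and Section 6 discusses what remains open. The Appendix contains the proofs.

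## 2 Formulations and background

### 2.1 The model

We observe

$$
Y_i=f(i/n)+\sigma Z_i,\qquad i=1,\dots,n,
$$

where the $Z_i$ are independent $N(0,1)$ and $\sigma$ is known. Let $m\ge1$ be an integer, $R>0$, $0<\kappa\le1$ and $S\ge0$. A function $f$ belongs to $\mathcal H=\mathcal H(m,R,\kappa,S)$ if there are $D\ge0$ and points $0=\theta_0<\theta_1<\dots<\theta_{D+1}=1$ with the following properties.

**M1:** $\theta_{l+1}-\theta_l>\kappa$ for $1\le l<D$.

**M2:** $f\in W_2^m(\theta_l,\theta_{l+1})$ for $0\le l\le D$, and $\sum_l\int_{\theta_l}^{\theta_{l+1}}(f^{(m)})^2\le R$.

**M3:** $|f(\theta_l+)-f(\theta_l-)|\ge S$ for $1\le l\le D$.

This is the class of Abramovich *et al.* (2006), with $S=0$ also allowed. We call $\theta_1,\dots,\theta_D$ the jumps, and we take $f$ right-continuous on $[0,1)$ and continuous at $1$. Note that $D\le2/\kappa$. Put

$$
\mathcal R_n(\hat f)=\sup_{f\in\mathcal H}\ \frac1n\,\mathbb E\sum_{i=1}^n\big(\hat f_i-f(i/n)\big)^2,
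\qquad \mathcal R_n^*=\inf_{\hat f}\mathcal R_n(\hat f).
$$

We use the loss at the design points because the minimax $L_2[0,1]$ risk over $\mathcal H$ is infinite. Indeed, an arbitrarily high step can be moved between two neighbouring design points without changing the law of the data. Corollary 4.2 treats the $L_2$ loss for uniformly bounded functions.

**In all asymptotic statements $m,R,\sigma$ are fixed, $\kappa=\kappa_n\in(0,1]$, and $S=S_n\ge0$ is a bounded sequence.** The actual jump sizes are not bounded above.

An interval $I=(i,j]$ with integer ends has length $|I|=j-i$. We write $\|\cdot\|_I$ for the Euclidean norm over its integer points. "Polynomial" always means a polynomial of degree less than $m$.

### 2.2 Location of a single jump

Let $q$ be a polynomial and $N\ge1$. Call $k\in\{0,\dots,N-1\}$ *$s$-admissible* if $|q(x)|\ge s$ for some $x\in(k,k+1]$, and put

$$
g_k=\big(q(i)\mathbf 1\{i>k\}\big)_{i=1}^N .
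$$

With $Z\sim N(0,I_N)$, define

$$
\Psi_m(s)=\sup\ \mathbb E\,\big\|g_K-\mathbb E(g_K\mid g_K+Z)\big\|^2 .
$$

The supremum is over $q$, $N$ and all random $s$-admissible indices $K$ independent of $Z$.

Fix $q,N,s$. By the minimax theorem for a finite parameter set, the Bayes rule $g^\circ$ for a least favourable prior has risk at most $\Psi_m(s)$ at every admissible $g_k$. We choose this prior measurably in $q$. Let $\bar g$ be the admissible $g_k$ nearest to the data. For $0<\epsilon<1$, let $\check g$ be the projection of $g^\circ$ on the ball with centre $\bar g$ and radius $1/\epsilon$.

**Proposition 2.1**

1. *The function $\Psi_m$ is positive, nonincreasing and continuous on $[0,\infty)$, with $\Psi_m(0)=2$. For $0<s'<s$,*
$$\Psi_m(s')\le\Psi_m(s)+512\log(s/s').$$
2. *Suppose the data are $g_k+r+Z$, where $k$ is $s$-admissible and $r$ is a fixed vector with $\|r\|\le1$. Then, for an absolute constant $C$,*
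$$\mathbb E\|\check g-g_k-r\|^2\le\Psi_m(s)+C\epsilon^2+C\epsilon^{-2}\|r\|.$$

### 2.3 Minimax splines

Let $0=\mu_1^2=\dots=\mu_m^2<\mu_{m+1}^2\le\dots$ be the eigenvalues of the form $\int_0^1(\varphi^{(m)})^2$ on $W_2^m[0,1]$. Let $\varphi_k$ be the corresponding $L_2$-orthonormal eigenfunctions, which are smooth. The periodic Sobolev space has codimension $m$ in $W_2^m[0,1]$, so the min–max principle gives $\mu_k\sim(\pi k)^m$. Define

$$
G_m(u)=\sum_{k\ge1}(1-u\mu_k)_+^2,\qquad
\Gamma_m(a,\psi)=\min_{u>0}\ \max_{1\le y\le2}\left\{au^2+\frac{G_m(uy^{-m})+\psi}{y}\right\}. \tag{1}
$$

The variable $y$ represents the length of a segment in units of $\kappa$. Pinsker's constant is

$$
P_m=(2m+1)^{1/(2m+1)}\Big(\frac{m}{\pi(m+1)}\Big)^{2m/(2m+1)} .
$$

For an interval $I$, let $Q_I$ be the matrix of the quadratic form

$$
v\mapsto\min\Big\{\int_I(g^{(m)})^2:\ g(i)=v_i\text{ for all integers }i\in I\Big\}.
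$$

Speckman's spline smoother with bandwidth $h$ is the matrix $\mathsf S_{I,h}=(1-h^mQ_I^{1/2})_+$.

**Proposition 2.2**

1. *For $g\in W_2^m(I)$ and $\tau>0$,*
$$\mathbb E\|\mathsf S_{I,h}(g+\tau Z)-g\|_I^2\le h^{2m}\int_I(g^{(m)})^2+\tau^2\big\{G_m\big((h/|I|)^m\big)+o(1)\big\}.$$
*The term $o(1)$ does not depend on $g$ or $\tau$. It tends to zero as $|I|\to\infty$, uniformly for $h/|I|$ bounded away from zero.*
2. *The minimum in (1) is attained, $\Gamma_m$ is continuous on $[0,\infty)\times[0,2]$, and $\Gamma_m(a,\psi)\ge\Gamma_m(0,\psi)=m+\psi$. Moreover,*
$$\Gamma_m(a,\psi)\ge P_ma^{1/(2m+1)}+\psi,$$
*and $\Gamma_m(a,\psi)\sim P_ma^{1/(2m+1)}$ as $a\to\infty$, uniformly in $\psi\in[0,2]$.*

## 3 Adaptive amalgamated splines

In this section and in the Appendix we take $\sigma=1$, which amounts to replacing $Y,f,R,S$ by $Y/\sigma,f/\sigma,R/\sigma^2,S/\sigma$. We work with $F(x)=f(x/n)$ on $(0,n]$. Let $\mathcal E(I)$ be the integral of $(F^{(m)})^2$ over the smooth parts of $I$, and put

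$$
L=n\kappa,\qquad H=(n^{2m}/R)^{1/(2m+1)},\qquad a_n=nR\kappa^{2m+1}=(L/H)^{2m+1}.
$$

The jumps of $F$ are more than $L$ apart. The bound in **M2** takes either of the equivalent forms

$$
H^{2m}\mathcal E((0,n])\le n/H,\qquad L^{2m}\mathcal E((0,n])\le a_n/\kappa. \tag{2}
$$

We use two known devices.

*Splitting.* Let $X\sim N(F,v^{-1}I_n)$ and $v=v_1+v_2$, and let $Z'$ be an independent standard Gaussian vector. Then $X+(v_2/(vv_1))^{1/2}Z'$ and $X-(v_1/(vv_2))^{1/2}Z'$ are independent observations of $F$ with precisions $v_1$ and $v_2$.

*Exponential weighting.* Let $X\sim N(F,\tau^2I)$, let $v_j$ be finitely many fixed vectors, and let $\pi_j>0$ with $\sum\pi_j\le1$. Let $\hat v$ be the average of the $v_j$ with weights proportional to $\pi_j\exp(-\|X-v_j\|^2/(4\tau^2))$. Then (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008)

$$
\mathbb E\|\hat v-F\|^2\le\min_j\big\{\|v_j-F\|^2+4\tau^2\log(1/\pi_j)\big\}. \tag{3}
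$$

We first fix tuning parameters: positive integers $m,w,\ell,h,b\le n$, a threshold $\lambda\in(0,\infty]$, a level $s>0$, and $0<\epsilon\le1/5$. By splitting we obtain independent observations $Y^{(0)},\dots,Y^{(3)}$ of $F$. The first has variance $\tau_0^2=1/(1-4\epsilon)$, and the others have variance $\tau^2=1/\epsilon$. Their total precision is $1-\epsilon$.

To *cut an interval at scale $\ell$* means to divide it into consecutive intervals of length $\ell$, the last of which absorbs the remainder. All lengths then lie in $[\ell,2\ell)$. An interval shorter than $\ell$ is left whole. Ties in least squares problems are resolved by a fixed measurable rule.

### 3.1 Jumps detection

We compare one-sided fits, in the spirit of Müller (1992) and Wang (1995). Cut $(0,n]$ at scale $w$ into *cells* $A_j$, and let $\hat p_j$ be the least squares polynomial for $Y^{(1)}$ on $A_j$. A cell other than the first and the last is *flagged* if

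$$
T_j=\sqrt w\,\sup_{x\in A_j}|\hat p_{j+1}(x)-\hat p_{j-1}(x)|>\lambda .
$$

For the analysis, put $V_j=A_{j-1}\cup A_j\cup A_{j+1}$. Call $A_j$ *faulty* if it is flagged although $V_j$ has no jump, or if it has a jump and is not flagged. The first and the last cell always count as faulty.

**Proposition 3.1** *Let $f\in\mathcal H$, $m\le w\le L/4$ and $2\lambda\le\sqrt w\,S$. The expected number of faulty cells is at most*
$$2+C\lambda^{-2}\Big(\frac n{\epsilon w}+\frac{a_n}\kappa\Big),$$
*where $C$ depends only on $m$.*

### 3.2 Amalgamation

A maximal run of flagged cells is called a *window*. Each maximal run of unflagged cells is cut at scale $\ell$ into *pieces*. We define a preliminary estimator $\tilde F$ from $Y^{(0)}$.

On a piece $I$, put $\tilde F=\mathsf S_{I,h}Y^{(0)}$.

For a window $W$, let $\hat p_-$ and $\hat p_+$ be the least squares polynomials for $Y^{(0)}$ on its *flanks*, the two adjacent intervals of length $b$. Translate $W$ to $(0,|W|]$. Apply the rule $\check g$ of Section 2.2 to the data $(Y^{(0)}-\hat p_-)/\tau_0$, with polynomial $(\hat p_+-\hat p_-)/\tau_0$ and level $s/\tau_0$. Put $\tilde F=\hat p_-+\tau_0\check g$ on $W$. If a flank leaves $(0,n]$, or no index is admissible, put $\tilde F=0$ on $W$.

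### 3.3 Correction

A missed jump can make the error of $\tilde F$ arbitrarily large, so we provide local substitutes. Cut $(0,n]$ at scale $b$ into *blocks*. For an interval $I$, let $I^*$ be $I$ extended by $|I|$ on each side and intersected with $(0,n]$. On a block $B$ consider the following candidates.

1. The restriction of $\tilde F$, with prior weight $1-\epsilon^2$.
2. The restriction of $Y^{(2)}$, with prior weight $\epsilon^2/2$.
3. For $1\le d\le|B|/m$ and $0\le j\le d$, a fit to $Y^{(2)}$ with prior weight $\epsilon^2/(8d^3)$. Divide $B$ into $d$ parts whose lengths differ by at most one. On every part except the $j$-th, use the least squares polynomial. If $j\ge1$ and $I$ is the $j$-th part, use on $I$ the least squares fit over $I^*$ of the form $p_1(i)\mathbf 1\{i\le k\}+p_2(i)\mathbf 1\{i>k\}$, where $p_1,p_2$ are polynomials and $(k,k+1]\subset I$.

The weights sum to at most one. On each block, combine the candidates by exponential weighting with $Y^{(3)}$. Denote the result by $F^\circ$.

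**Proposition 3.2** *Let $f\in\mathcal H$ and $6b\le L$. Let $\mathcal B$ be a random set of blocks, determined by $f$, $Y^{(0)}$ and $Y^{(1)}$, with $\mathbb E|\mathcal B|\le\eta n/b$. Then*
$$
\mathbb E\|F^\circ-F\|^2\le\mathbb E\sum_{B\notin\mathcal B}\|\tilde F-F\|_B^2+\frac{8\epsilon n}b
+C_\epsilon\Big(\frac{\eta n}b+\eta^{2m/(2m+1)}\frac nH+\log n\Big),
$$
*where $C_\epsilon$ depends only on $m$ and $\epsilon$.*

### 3.4 The adaptive procedure

For $n\ge3$ the final estimator $\hat f$ is obtained as follows.

1. Split $Y$ into $Y'$ and $Y''$, with precisions $1-1/\log n$ and $1/\log n$.
2. From $Y'$ compute $F^\circ$ for all
$$m,w,\ell,h,b\in\{1,\dots,n\},\quad \lambda\in\{1,\dots,n,\infty\},\quad ns\in\{1,\dots,n^2\},$$
and all integers $1/\epsilon\in[5,\log n]$.
3. Combine these estimators and $Y'$ itself by exponential weighting with $Y''$, using equal prior weights.
4. Take the conditional expectation given $Y$, which removes the auxiliary randomness.

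There are at most $3n^9$ candidates. By (3) and Jensen's inequality, for every $F$,

$$
\mathbb E\|\hat f-F\|^2\le\min_{\text{candidates }\hat v}\mathbb E\|\hat v-F\|^2+4\log n\,\log(3n^9). \tag{4}
$$

## 4 Optimality of the procedure

For general $\sigma$ put

$$
a_n=\frac{nR\kappa^{2m+1}}{\sigma^2},\qquad
\rho_n=\frac{\sigma^2}{n\kappa}\,\Gamma_m\big(a_n,\Psi_m(S/\sigma)\big),\qquad
\rho_n^{\rm P}=P_mR^{1/(2m+1)}\Big(\frac{\sigma^2}n\Big)^{2m/(2m+1)}.
$$

The last quantity is Pinsker's bound. By Proposition 2.2, $\rho_n\sim\rho_n^{\rm P}$ when $a_n\to\infty$. We begin with the lower bound.

**Proposition 4.1** *If $n\kappa\to\infty$, then $\mathcal R_n^*\ge(1-o(1))\rho_n$.*

The adaptive estimator matches this bound when the jumps are either detectable or sparse.

**Proposition 4.2** *If $n\kappa S^2\to\infty$ or $n\kappa^{2m+1}\to\infty$, then $\mathcal R_n(\hat f)\le(1+o(1))\rho_n$.*

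Together with a rate bound for the remaining cases, these give the main result.

**Proposition 4.3** *Let $\hat f$ be the estimator of Section 3.4, which depends only on $Y$ and $\sigma$. Fix an integer $m\ge1$ and $R>0$. Let $\kappa_n\in(0,1]$, and let $S_n\ge0$ be bounded.*

1. *If $n\kappa_nS_n^2\to\infty$ or $n\kappa_n^{2m+1}\to\infty$, then*
$$\mathcal R_n^*\sim\mathcal R_n(\hat f)\sim\frac{\sigma^2}{n\kappa_n}\,\Gamma_m\!\left(\frac{nR\kappa_n^{2m+1}}{\sigma^2},\ \Psi_m\Big(\frac{S_n}\sigma\Big)\right).$$
2. *Without either condition,*
$$\mathcal R_n^*\asymp\mathcal R_n(\hat f)\asymp n^{-2m/(2m+1)}+\min\{1,(n\kappa_n)^{-1}\}.$$

In particular, we can say exactly when the jumps cost nothing to first order.

**Corollary 4.1** *For every bounded sequence $S_n\ge0$, one has $\mathcal R_n^*\sim\rho_n^{\rm P}$ if and only if $n\kappa_n^{2m+1}\to\infty$.*

For the integrated loss, extend $\hat f$ to $(0,1]$ by $\hat f(x)=\hat f_{\lceil nx\rceil}$.

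**Corollary 4.2** *Fix $M<\infty$. Uniformly over $f\in\mathcal H$ with $\|f\|_\infty\le M$,*
$$\mathbb E\|\hat f-f\|_{L_2}^2=O\big(n^{-2m/(2m+1)}+(n\kappa)^{-1}\big).$$
*If $n\kappa^{2m+1}\to\infty$, this risk is at most $(1+o(1))\rho_n^{\rm P}$.*

Thus, on bounded functions, the rate of Abramovich *et al.* (2006) holds adaptively, with Pinsker's constant, with no condition on the jump sizes, and for every spacing $\kappa\gg n^{-1/(2m+1)}$.

## 5 Examples

### 5.1 Dense jumps

Suppose that $n\kappa^{2m+1}\to0$ and $n\kappa S^2\to\infty$. Then

$$
\mathcal R_n^*\sim\big(m+\Psi_m(S/\sigma)\big)\frac{\sigma^2}{n\kappa}.
$$

If also $S\to0$, the constant is $m+2$. Each segment then costs $m$ for its polynomial coefficients and $2$ for its end point.

### 5.2 The critical scale for $m=1$

Here $\mu_k=\pi(k-1)$. With $v=\pi u/y$,

$$
y\,\partial_yG_1(u/y)=2\sum_{j\ge0}jv(1-jv)_+\le\frac1{3v}+\frac12\le G_1(u/y).
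$$

The first inequality bounds a unimodal sum by its integral plus the maximum of the summand. The second is the trapezoid inequality for a convex function. Hence $G_1(u/y)/y$ is nonincreasing in $y$, and the maximum in (1) is at $y=1$.

For $a\le\pi^2$ the minimum is at $u=\pi/(a+\pi^2)$, where only the terms $j=0,1$ are nonzero. Therefore, if $nR\kappa^3/\sigma^2\to a\in(0,\pi^2]$, $S\to0$ and $n\kappa S^2\to\infty$, then

$$
\mathcal R_n^*\sim\Big(3+\frac a{a+\pi^2}\Big)\frac{\sigma^2}{n\kappa}.
$$

The rate is still $n^{-2/3}$, but at $a=\pi^2$ the constant is about $3.85$ times Pinsker's.

## 6 Concluding remarks

Under the conditions of Proposition 4.3(1), the cost of a jump separates into two parts. One is the loss of smoothness across it, measured by $G_m$. The other is the uncertainty about its position, measured by $\Psi_m$.

When $n\kappa S^2$ and $n\kappa^{2m+1}$ both stay bounded, we obtain the rate, and also the lower bound $\rho_n$ if $n\kappa\to\infty$. We do not determine the exact constant there. The procedure is designed to show that the bound is attainable adaptively, and we make no claim about its computational cost or its behaviour in small samples.

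## 7 Appendix

Below, $\sigma=1$. Unless stated otherwise, $C$ denotes constants depending only on $m$, and $C_\epsilon$ may also depend on $\epsilon$. We drop the subscript $m$ from $G,\Gamma,\Psi$. Suprema over intervals are taken over all real points.

We use three elementary facts. Let $I\subset J$ be intervals with $|I|\ge m$ and $|J|\le8|I|$.

**(P)** Every polynomial satisfies $\sup_Jp^2\le C\|p\|_I^2/|I|$. Indeed, with $d=\lfloor|I|/m\rfloor$, the interval $I$ contains $d$ disjoint progressions of $m$ integers with step $d$. Apply Lagrange interpolation on each and average.

**(T)** If $J$ has no jump, a Taylor polynomial $p$ satisfies $|F-p|^2\le|J|^{2m-1}\mathcal E(J)$ on $J$. If $J$ has exactly one jump $\vartheta$, the one-sided Taylor polynomials $p_\pm$ at $\vartheta$ satisfy the same bound on their respective sides, and $|p_+(\vartheta)-p_-(\vartheta)|\ge S$.

**(L)** Suppose $|F-p|^2\le\delta$ on $I$, and let $\hat p$ be the least squares polynomial on $I$ for data with variance $\tau^2$. Then $\mathbb E\|\hat p-p\|_I^2\le m\tau^2+|I|\delta$. By (P),
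$$\mathbb E\sup_J|\hat p-p|^2\le C(\tau^2/|I|+\delta).$$

### 7.1 Proof of Proposition 2.1

Put $t_k=\sum_{i\le k}q(i)^2$, so that $\|g_j-g_k\|^2=|t_j-t_k|$. For fixed $k$, the variables $\langle Z,g_j-g_k\rangle$ have the joint law of $\mathsf B(t_j-t_k)$, where $\mathsf B$ is a two-sided Brownian motion. Recall that $\sup_{v\ge0}(\mathsf B(v)-cv)$ is exponential with mean $1/(2c)$.

Let the data be $g_k+Z$. If $\|\bar g-g_k\|^2\ge x$, then $\mathsf B(v)\ge|v|/2$ for some $|v|\ge x$, and so $\sup_v(\mathsf B(v)-|v|/4)\ge x/4$. Hence

$$
\mathbb P(\|\bar g-g_k\|^2\ge x)\le2e^{-x/8},\qquad \mathbb E\|\bar g-g_k\|^4\le256. \tag{5}
$$

*The value 2.* Consider estimating $\mathbf 1_{(t,\infty)}$ in unit white noise on $\mathbb R$, under squared $L_2$ loss. Restricted to $t\in\{t_k\}$, this Gaussian shift problem is isometric to that of Section 2.2, so the Bayes risks agree.

The likelihood ratio of $t+v$ to the true value $t$ is distributed as the process $e^{U(v)}$, where $U(v)=\mathsf B(v)-|v|/2$. By translation invariance, the posterior mean under the flat prior has a constant risk $\omega_\infty\le\infty$. Thus $\Psi\le\omega_\infty$.

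Let $\omega(T)$ be the Bayes risk for $t$ uniform on $[0,T]$. Then $\omega(T)\le\omega_\infty$. For $t=\alpha T$ with $0<\alpha<1$, the posterior mean, centred at $t$, converges pointwise to the flat-prior posterior mean as $T\to\infty$. Fatou's lemma therefore gives $\omega(T)\to\omega_\infty$.

The mutual information between $t$ and the data is

$$
\mathcal I(T)=\log T-\mathbb E\log\int_{-t}^{T-t}e^{U(v)}\,dv .
$$

The expectation is bounded for $T\ge2$. It is at least $\mathbb E\int_0^1U=-1/4$ by Jensen's inequality. It is bounded above because

$$
\mathbb E\Big(\int_{\mathbb R}e^U\Big)^{1/2}\le\sum_{j\in\mathbb Z}\mathbb E\sup_{[j,j+1]}e^{U/2}\le C\sum_{j\in\mathbb Z}e^{-|j|/8}.
$$

After rescaling $[0,T]$ to $[0,1]$, $T$ becomes the signal-to-noise ratio. For a signal of finite mean energy in white noise, the derivative of the mutual information in this ratio is half the minimal mean integrated squared error (Guo, Shamai and Verdú, 2005). Here this reads $\mathcal I'(T)=\omega(T)/(2T)$. Since $\mathcal I(T)\sim\log T$, we get $\omega_\infty=2$.

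Now take $q\equiv s$ and $K=\lfloor t/s^2\rfloor$, with $t$ uniform on $[0,T]$. Rounding $t$ to $s^2K$ moves the signal by at most $s$ in $L_2$, and the law of the data by at most $s$ in total variation. The losses of the Bayes rules are at most $T$. Hence $\liminf_{s\to0}\Psi(s)\ge\omega(T)$ for every $T$, and $\Psi(0)=\Psi(0+)=2$.

*The other claims of part 1.* Monotonicity follows from the definition. A constant $q$ and a two-point prior give positivity.

Let $g_K$ be $s'$-admissible, let $X_v=\sqrt v\,g_K+Z$, and put $e(v)=\mathbb E\operatorname{tr}\operatorname{Cov}(g_K\mid X_v)$. We use the identity
$$e'(v)=-\mathbb E\operatorname{tr}\{\operatorname{Cov}(g_K\mid X_v)^2\}$$
(e.g. Payaró and Palomar, 2009). The posterior mean minimizes the posterior loss. Jensen's inequality and (5), applied to the polynomial $\sqrt v\,q$, therefore give

$$
-v^2e'(v)\le\mathbb E\{\operatorname{tr}\operatorname{Cov}(\sqrt v\,g_K\mid X_v)\}^2\le256 .
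$$

Thus $(ve(v))'\ge-256/v$. At $v=(s/s')^2$, the quantity $ve(v)$ is the Bayes risk of an $s$-admissible problem. Integrating from $1$ to this value gives $e(1)\le\Psi(s)+512\log(s/s')$. This proves the stated inequality, and hence continuity.

*Part 2.* If $\|\bar g-g_k\|\le1/\epsilon$, the projection does not increase the distance to $g_k$. In every case $\|\check g-g_k\|\le1/\epsilon+\|\bar g-g_k\|$. For $r=0$, (5) therefore yields

$$
\mathbb E\|\check g-g_k\|^2\le\Psi(s)+C\epsilon^2,\qquad \mathbb E\|\check g-g_k\|^4\le C\epsilon^{-4}.
$$

The likelihood ratio of the mean $g_k+r$ to the mean $g_k$ has variance $e^{\|r\|^2}-1\le2\|r\|^2$. By the Cauchy–Schwarz inequality, the change of mean adds at most $C\epsilon^{-2}\|r\|$ to the second moment. Changing the target from $g_k$ to $g_k+r$ adds at most a term of the same form. □

### 7.2 Proof of Proposition 2.2

*Part 1.* Write $N=|I|$, and denote the increasing eigenvalues of $Q_I$ by $\mu_{k,N}^2N^{-2m}$. The squared bias is at most $h^{2m}g^TQ_Ig\le h^{2m}\int_I(g^{(m)})^2$. The variance is $\tau^2\sum_k(1-u\mu_{k,N})_+^2$, where $u=(h/N)^m$.

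Fix $k>m$. The minimal interpolants of the first $k$ eigenvectors, rescaled to $[0,1]$, span a space of dimension $k$. On this space,

$$
\frac{\|\varphi^{(m)}\|_2}{\mu_{k,N}}\le\Big(\frac1N\sum_{i=1}^N\varphi(i/N)^2\Big)^{1/2}
\le\|\varphi\|_2+\frac{\|\varphi'\|_2}N
\le\Big(1+\frac CN\Big)\|\varphi\|_2+\frac CN\|\varphi^{(m)}\|_2 .
$$

By the min–max principle, the space contains $\varphi\ne0$ with $\|\varphi^{(m)}\|_2\ge\mu_k\|\varphi\|_2$. Hence $\liminf_N\mu_{k,N}\ge\mu_k$.

For $u\ge u_1>0$, choose $k_1$ with $u_1\mu_{k_1}>1$. For large $N$ the variance terms with $k\ge k_1$ vanish. Each remaining term is at most $(1-u\mu_k)_+^2+o(1)$, uniformly in $u$.

*Part 2.* For $u\ge2^m/\mu_{m+1}$ we have $G(uy^{-m})=m$ for all $y\in[1,2]$, while $G(u)\to\infty$ as $u\to0$. So the minimum is attained in $(0,2^m/\mu_{m+1}]$. It follows that $\Gamma$ is Lipschitz and that $\Gamma(a,\psi)\ge\Gamma(0,\psi)=m+\psi$.

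From $\mu_k\sim(\pi k)^m$ and elementary calculus,

$$
G(u)\sim\gamma u^{-1/m}\ \ (u\to0),\qquad
\min_{c>0}\Big(ac^{2m}+\frac\gamma c\Big)=P_ma^{1/(2m+1)}\ \ (a>0), \tag{6}
$$

where $\gamma=\pi^{-1}\int_0^1(1-x^m)^2dx$.

Allowing discontinuities at the multiples of $1/j$ enlarges the domain of the Sobolev form and so lowers its eigenvalues. Hence $G(uj^{-m})\le jG(u)$. Letting $j\to\infty$ gives $G(u)\ge\gamma u^{-1/m}$ for every $u$. Taking $y=1$ in (1) now gives the lower bound for $\Gamma$. Taking $u=c^m$, with $c$ the minimizer in (6), gives the matching upper bound as $a\to\infty$. □

### 7.3 Proof of Proposition 3.1

Since $|V_j|<4w\le L$, the interval $V_j$ has at most one jump. Put $\delta_j=\tau^2+w^{2m}\mathcal E(V_j)$.

If $V_j$ has no jump, (T) and (L) give $\mathbb ET_j^2\le C\delta_j$. If $A_j$ has a jump $\vartheta$, evaluation at $\vartheta$ gives $T_j\ge\sqrt w\,S-\zeta_j\ge2\lambda-\zeta_j$, where

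$$
\zeta_j=\sqrt w\,\big(|\hat p_{j-1}-p_-|+|\hat p_{j+1}-p_+|\big)(\vartheta),\qquad \mathbb E\zeta_j^2\le C\delta_j .
$$

By Markov's inequality, an inner cell is faulty with probability at most $C\delta_j/\lambda^2$. Sum over $j$ and use (2). □

### 7.4 Proof of Proposition 3.2

We first show that the two-polynomial fit pays no logarithmic factor away from the boundary.

**Lemma 7.1** *Let $|I|\ge m$. Suppose that $I$ has a jump and that $I^*$ has no other jump. If $|I^*|=3|I|$, the two-polynomial fit $\hat g$ of Section 3.3 satisfies*
$$\mathbb E\|\hat g-F\|_{I^*}^2\le C\big(\tau^2+|I|^{2m}\mathcal E(I^*)\big).$$
*Otherwise the same bound holds with $\tau^2\log n$ in place of $\tau^2$.*

**Proof of Lemma 7.1.** All norms are over $I^*$. Let the jump lie in $(k_0,k_0+1]$. Put
$$g=p_-\mathbf 1_{\le k_0}+p_+\mathbf 1_{>k_0},\qquad r=F-g,\qquad \Delta=\hat g-g.$$
By (T), $\|r\|^2\le C|I|^{2m}\mathcal E(I^*)$. The least squares property gives

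$$
\|\Delta\|^2\le2\|r\|\,\|\Delta\|+2\tau\langle Z,\Delta\rangle. \tag{7}
$$

The vector $\Delta$ lies in one of at most $n$ fixed subspaces of dimension at most $3m$. The largest squared norm of the projections of $Z$ on these subspaces has mean at most $C\log n$. This proves the second claim.

Now let $|I^*|=3|I|$. Write $\hat g=\hat p_1\mathbf 1_{\le\hat k}+\hat p_2\mathbf 1_{>\hat k}$. Then $\Delta=\Delta_1+\Delta_2(\hat k)$, where

$$
\Delta_1=(\hat p_1-p_-)\mathbf 1_{\le\hat k}+(\hat p_2-p_+)\mathbf 1_{>\hat k},\qquad
\Delta_2(k)=(p_+-p_-)(\mathbf 1_{>k}-\mathbf 1_{>k_0}).
$$

On the left third of $I^*$ we have $\Delta=\hat p_1-p_-$, and on the right third $\Delta=\hat p_2-p_+$. By (P), both polynomials are bounded on $I^*$ by $C|I|^{-1/2}\|\Delta\|$. Consequently $\|\Delta_1\|\le C\|\Delta\|$ and $\|\Delta_2(\hat k)\|\le C\|\Delta\|$.

Expanding the two polynomials in powers of $(i-k_0)/|I|$ gives $\langle Z,\Delta_1\rangle\le CU_1\|\Delta\|$, where

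$$
U_1=|I|^{-1/2}\max_{0\le j<m}\max_k\Big|\sum_{i\in I^*,\,i\le k}Z_i\Big(\frac{i-k_0}{|I|}\Big)^j\Big| .
$$

Doob's inequality gives $\mathbb EU_1^2\le C$. For $c>0$ put

$$
U_2=\max_k\big\{\langle Z,\Delta_2(k)\rangle-c\|\Delta_2(k)\|^2/\tau\big\}.
$$

The Brownian representation of Section 7.1 gives $\mathbb EU_2\le\tau/c$. Now (7) becomes

$$
\|\Delta\|^2\le(2\|r\|+C\tau U_1)\|\Delta\|+Cc\|\Delta\|^2+2\tau U_2 .
$$

Choosing $c$ with $Cc\le1/2$ proves the first claim. □

We now prove the proposition. Condition on $Y^{(0)}$ and $Y^{(1)}$, and apply (3) on each block.

If $B\notin\mathcal B$, compare with $\tilde F$. The additional cost is $-4\epsilon^{-1}\log(1-\epsilon^2)\le8\epsilon$, and there are at most $n/b$ blocks.

If $B\in\mathcal B$, put $e_B=b^{2m}\mathcal E(B^*)$ and $d=1+\lfloor e_B^{1/(2m+1)}\rfloor$. There are two cases.

* If $d>|B|/m$, compare with $Y^{(2)}$, whose risk is $\tau^2|B|\le m\tau^2d$.
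* Otherwise compare with the candidate $(d,j)$, where $j$ is the index of the part with a jump, or $j=0$ if $B$ has none. Since $|B^*|<6b\le L$, there is at most one jump in $B^*$. The parts have lengths between $m$ and $4b/d$. By (T) and Lemma 7.1, the risk is at most $C(\tau^2d+d^{-2m}e_B)\le C\tau^2d$. A further $C\tau^2\log n$ may be needed on the first two and the last two blocks.

In both cases the prior term in (3) is at most $C_\epsilon d$. It remains to bound the mean of the sum of these values of $d$. With $\pi_B=\mathbb P(B\in\mathcal B)$, Hölder's inequality gives

$$
\sum_B\pi_B\big(1+e_B^{1/(2m+1)}\big)\le\frac{\eta n}b+\Big(\frac{\eta n}b\Big)^{2m/(2m+1)}\Big(\sum_Be_B\Big)^{1/(2m+1)}.
$$

The intervals $B^*$ have bounded overlap, so (2) gives $\sum_Be_B\le Cb^{2m}n/H^{2m+1}$. The last term above is therefore at most $C\eta^{2m/(2m+1)}n/H$. □

### 7.5 Proof of Proposition 4.1

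By passing to subsequences, assume that $a_n\to a\in[0,\infty]$ and $S_n\to S_\infty$. Put $\psi=\Psi(S_\infty)$.

Suppose first that $a=\infty$. Pinsker's theorem states that, in the Gaussian sequence model with variance $1/n$, the minimax risk over the ellipsoid of Fourier coefficients of the periodic ball $\int(f^{(m)})^2\le R$ is $(1+o(1))\rho_n^{\rm P}$ (Pinsker, 1980; Tsybakov, 2009, Chapter 3). The trigonometric functions with frequencies below $n/2$ are orthonormal on the design. On their span, our model is this sequence model with the higher frequencies removed. Those frequencies carry energy $O(n^{-2m})=o(\rho_n^{\rm P})$. Since $\mathcal H$ contains the functions without jumps and $\rho_n\sim\rho_n^{\rm P}$, the claim follows.

Now let $a<\infty$, so that $\kappa\to0$ and $L\to\infty$. We must show that
$$\liminf n\kappa\,\mathcal R_n^*\ge\Gamma:=\Gamma(a,\psi).$$

*A saddle point.* Let $u_*$ attain the minimum in (1), and put $z_{ky}=u_*\mu_ky^{-m}$. The expression in braces in (1) is continuously differentiable in $u$. The right and left derivatives of its maximum over $y$ are the largest and the smallest $u$-derivative among the maximizing $y$. Hence there is a probability measure $\nu$, supported on at most two maximizing values of $y$, under which the mean derivative at $u_*$ is zero. This gives the first of the identities

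$$
au_*^2=\sum_y\frac{\nu(y)}y\sum_kz_{ky}(1-z_{ky})_+,\qquad
\Gamma=\sum_y\frac{\nu(y)}y\Big\{\psi+\sum_k(1-z_{ky})_+\Big\}. \tag{8}
$$

The second follows from the first, because $z(1-z)_++(1-z)_+^2=(1-z)_+$.

*The prior.* Fix a small $\epsilon>0$. Choose $k_0$ such that $z_{ky}\ge1$ for all $k>k_0$ and $y\in[1,2]$. For $k\le k_0$ and $y$ in the support of $\nu$, choose a compactly supported law $\Pi_{ky}$ on $\mathbb R$ with two properties:

* its Bayes risk in unit Gaussian noise is at least $(1-z_{ky})_+-\epsilon/k_0$;
* if $k>m$, its second moment is at most $(1/z_{ky}-1)_+$.

Clipped centred normal laws have these properties, since $N(0,v)$ has Bayes risk $v/(1+v)$.

By continuity of $\Psi$, there are $s'>S_\infty$ and an $s'$-admissible problem $(q,N,K)$ with Bayes risk at least $\psi-\epsilon$. For each admissible $k$, fix $x_k\in(k,k+1]$ with $|q(x_k)|\ge s'$. These choices do not depend on $n$. The constants in the rest of this proof may depend on them.

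Form a list $y_0,\dots,y_{D-1}$ in which each $y$ occurs $\lfloor(1-\epsilon)\nu(y)/(y\kappa)\rfloor$ times. Put
$$c_0=0,\qquad c_{j+1}=c_j+\lceil y_jL\rceil+N,\qquad l_j=c_{j+1}-c_j+N.$$
Since $1/\kappa=o(n)$, we have $c_D+N<n$ for large $n$.

Draw independently $\beta_{jk}\sim\Pi_{ky_j}$ and copies $K_1,\dots,K_D$ of $K$. Define

$$
\xi_j(x)=l_j^{-1/2}\sum_{k\le k_0}\beta_{jk}\,\varphi_k\Big(\frac{x-c_j}{l_j}\Big)\quad(0\le j<D),\qquad \xi_D=0 .
$$

Let $\vartheta_0=0$ and $p_0=0$. For $1\le j\le D$, let $\vartheta_j=c_j+x_{K_j}$ and $p_j=p_{j-1}+q(\cdot-c_j)$. Finally put $F=p_j+\xi_j$ on $[\vartheta_j,\vartheta_{j+1})$ for $j<D$, and $F=p_D$ on $[\vartheta_D,n]$.

*Membership in $\mathcal H$.* Consecutive jumps are more than $L$ apart. Since $\sup|\xi_j|=O(L^{-1/2})$, every jump has size at least $s'-o(1)$, which exceeds $S_n$ for large $n$. Further,

$$
L^{2m}\mathcal E((0,n])\le\sum_j\sum_{m<k\le k_0}\beta_{jk}^2\,z_{ky_j}^2/u_*^2 .
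$$

The right side is a sum of $O(1/\kappa)$ independent bounded nonnegative terms. By (8), its mean is at most $(1-\epsilon)a/\kappa$. If $a=0$, it vanishes. If $a>0$, Chebyshev's inequality shows that (2) holds with probability tending to one.

As a set of vectors in $\mathbb R^n$, the support of the prior has squared diameter $O(1/\kappa)$. Projecting an estimator on the convex hull of this support does not increase its loss at any point of the support. Hence the Bayes risk for the loss $\|\cdot\|^2$ is at most $n\mathcal R_n^*+o(1/\kappa)$.

*The Bayes risk.* The Bayes risk is a sum over the design points, and revealing additional variables can only decrease each term.

On $(c_j,c_j+N]$, with $1\le j\le D$, reveal all the prior variables except $K_j$. Only the observations in this interval depend on $K_j$. After subtracting $p_{j-1}$, their mean is $g_{K_j}+O(L^{-1/2})$. The Bayes risk of a fixed finite problem is continuous in its mean vectors. So this interval contributes at least $\psi-\epsilon-o(1)$.

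On $(c_j+N,c_{j+1}]$, with $0\le j<D$, reveal all the prior variables except $\beta_j=(\beta_{jk})_k$. What remains is a linear model for $\beta_j$. Its Gram matrix, and the matrix of the loss on this interval, are Riemann sums for $(\int\varphi_k\varphi_{k'})$ with $O(N)$ terms omitted. Both tend to the identity. The law of the least squares statistic, which is sufficient, is therefore within $o(1)$ of $N(\beta_j,I_{k_0})$ in total variation. Since $\beta_j$ is bounded, this interval contributes at least $\sum_k(1-z_{ky_j})_+-\epsilon-o(1)$.

Both error terms are uniform in $j$ and in the revealed values. Summing and using (8), we find that the Bayes risk is at least
$$\{(1-\epsilon)(\Gamma-2\epsilon)-o(1)\}/\kappa.$$
Let $\epsilon\to0$. □

### 7.6 Proof of Proposition 4.2

Again assume that $a_n\to a\in[0,\infty]$ and $S_n\to S_\infty$, and put $\psi=\Psi(S_\infty)$. Since $n\rho_n\ge P_mn/H=P_m(nR)^{1/(2m+1)}$, the remainder in (4) is negligible.

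Fix an integer $1/\epsilon\ge5$. It suffices to find tuning parameters in the grid for which
$$\sup_{f\in\mathcal H}\mathbb E\|F^\circ-F\|^2\le(1+\delta_\epsilon+o(1))\,n\rho_n,$$
where $\delta_\epsilon$ denotes any quantity that is independent of $n$ and tends to zero with $\epsilon$. All bounds below are uniform in $f\in\mathcal H$ and hold for large $n$.

**Case $a=\infty$.** Let $c_*$ minimize $c^{2m}+\gamma/c$. Take $\lambda=\infty$, $\ell=b=\lfloor H/\epsilon\rfloor$ and $h=\lceil c_*H\rceil$. There are no windows, and the pieces coincide with the blocks. Since $L/H\to\infty$, we have $6b\le L$.

Let $\mathcal B$ consist of the blocks with a jump. There are at most $2n/L$ of them, so we may take $\eta=2b/L\to0$. On every block, $h/|B|$ is bounded away from zero and is at most $C\epsilon$. Proposition 2.2, (2) and (6) give

$$
\mathbb E\sum_{B\notin\mathcal B}\|\tilde F-F\|_B^2\le\Big\{c_*^{2m}+(1+\delta_\epsilon)\frac\gamma{c_*}+o(1)\Big\}\frac nH .
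$$

By Proposition 3.2, the risk of $F^\circ$ is at most $(1+\delta_\epsilon+o(1))P_mn/H$, as required.

**Case $a<\infty$.** Now $\kappa\to0$, and the hypothesis gives $\Lambda:=L\min(S^2,1)\to\infty$. Let $u_*$ attain the minimum defining $\Gamma=\Gamma(a,\psi)$. Take

$$
w=\lceil L\Lambda^{-1/4}\rceil,\quad \lambda=\lceil\Lambda^{1/4}\rceil,\quad
\ell=\lfloor(1-\epsilon)L\rfloor,\quad h=\lceil u_*^{1/m}\ell\rceil,\quad b=\lfloor L/6\rfloor .
$$

Take for $s$ a multiple of $1/n$ in $[(1-2\epsilon)S,(1-\epsilon)S]$, which exists because $nS\to\infty$.

*Step 1: detection.* We have $w\to\infty$, $w/L\to0$ and $\sqrt w\,S\ge\Lambda^{3/8}\ge2\lambda$. Also $n/(w\lambda^2)\le\Lambda^{-1/4}/\kappa$. By Proposition 3.1, the expected number of faulty cells is $o(1/\kappa)$.

*Step 2: windows.* Condition on $Y^{(1)}$. Call a window $W$ *regular* if it has at most three cells, contains a jump $\vartheta$, and has both flanks in $(0,n]$. Let $J$ be the union of $W$ and its flanks. Then $|J|<L/2$. So $J$ has no other jump, and the intervals $J$ of different regular windows are disjoint. With $p_\pm$ as in (T), put

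$$
\zeta_W=\sup_J|\hat p_--p_-|+\sup_J|\hat p_+-p_+|+\{L^{2m-1}\mathcal E(J)\}^{1/2}.
$$

Say that a regular window *fails* if $L\zeta_W^2>\Lambda^{1/8}$. By (L), $\mathbb E(L\zeta_W^2)\le C(1+L^{2m}\mathcal E(J))$. By Markov's inequality and (2), the expected number of failing windows is at most $C\Lambda^{-1/8}(1+a_n)/\kappa=o(1/\kappa)$.

Suppose that a regular window $W$ does not fail. Then $\zeta_W^2/S^2\le\Lambda^{-7/8}$, so

$$
|\hat p_+(\vartheta)-\hat p_-(\vartheta)|\ge S-\zeta_W\ge s .
$$

Thus the index $k$ with $\vartheta\in(k,k+1]$ is admissible. Moreover,

$$
\|F-\hat p_--(\hat p_+-\hat p_-)\mathbf 1_{>k}\|_W^2\le3w\zeta_W^2\le6\Lambda^{-1/8}\to0 .
$$

The polynomials $\hat p_\pm$ and the event of failure depend on $Y^{(0)}$ only outside $W$. We may therefore condition on them and apply both parts of Proposition 2.1:

$$
\mathbb E\big[\|\tilde F-F\|_W^2\,\mathbf 1\{W\text{ does not fail}\}\mid Y^{(1)}\big]
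\le\tau_0^2\{\Psi(s/\tau_0)+C\epsilon^2+o(1)\}\le\tau_0^2\{\psi+C\epsilon+o(1)\}. \tag{9}
$$

*Step 3: the exceptional blocks.* Let $\mathcal B$ consist of the blocks within distance $4L$ of a faulty cell or of a failing window. Each such cell or window accounts for a bounded number of blocks. Hence $\mathbb E|\mathcal B|=o(1/\kappa)$, and Proposition 3.2 applies with $\eta\to0$. Both $n/b$ and $n/H$ are $O(1/\kappa)$, and $\log n=o(1/\kappa)$. Therefore

$$
\mathbb E\|F^\circ-F\|^2\le\mathbb E\sum_{B\notin\mathcal B}\|\tilde F-F\|_B^2+\frac{C\epsilon+o(1)}\kappa . \tag{10}
$$

*Step 4: the other blocks.* Call a piece *regular* if it has no jump and its length is in $[\ell,2\ell)$. Let $B\notin\mathcal B$. Then $B$ is more than $4L$ from both ends of $(0,n]$. Within distance $4L$ of $B$, every cell with a jump is flagged, and every flagged cell has a jump or is adjacent to a cell with one. Since jumps are more than $L\gg w$ apart, every window within distance $3L$ of $B$ is regular.

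Consider a maximal unflagged run within distance $L$ of $B$. If it were shorter than $\ell$, the two windows bounding it would contain jumps less than $\ell+6w<L$ apart, which is impossible. So every piece within distance $L$ of $B$ has length in $[\ell,2\ell)$. Such a piece has no jump, since the cell containing that jump would be faulty. It is therefore regular.

It follows that the blocks outside $\mathcal B$ are covered by regular pieces, together with regular non-failing windows each of which is immediately followed by a regular piece. Charge each of these windows to the piece that follows it.

Regularity is determined by $f$ and $Y^{(1)}$. For a regular piece $I$, put $y_I=|I|/\ell\in[1,2)$. Then $(h/|I|)^m\ge u_*y_I^{-m}$. By Proposition 2.2 and (9),

$$
\mathbb E\Big[\sum_{B\notin\mathcal B}\|\tilde F-F\|_B^2\,\Big|\,Y^{(1)}\Big]
\le\sum_{I\text{ regular}}\Big[h^{2m}\mathcal E(I)+\tau_0^2\big\{G(u_*y_I^{-m})+\psi+C\epsilon+o(1)\big\}\Big].
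$$

Since $h\le u_*^{1/m}L$, the first terms sum to at most $u_*^2a_n/\kappa$ by (2). For the others, (1) gives
$$G(u_*y_I^{-m})+\psi\le y_I(\Gamma-au_*^2),$$
and $\sum_Iy_I\le n/\ell$. As $\Gamma\ge1$, the whole sum is at most

$$
\frac{u_*^2a_n}\kappa+\frac{\tau_0^2\,n}{\ell}\big\{\Gamma-au_*^2+C\epsilon+o(1)\big\}\le(1+C\epsilon+o(1))\frac\Gamma\kappa .
$$

Combining this with (10) and $n\rho_n\sim\Gamma/\kappa$ completes the proof. □

### 7.7 Proof of Proposition 4.3

Each condition in part 1 implies $n\kappa\to\infty$. So part 1 follows from Propositions 4.1 and 4.2.

For the upper bound in part 2, suppose first that $L\ge6$. Apply Proposition 3.2 with $\epsilon=1/5$, $b=\lfloor L/6\rfloor$, $\eta=1$, and $\mathcal B$ the set of all blocks. With (4), this gives $\mathcal R_n(\hat f)=O(1/L+1/H)$. If $L<6$, the candidate $Y'$ gives $\mathcal R_n(\hat f)=O(1)$.

For the lower bound we again pass to subsequences. If $L\to\infty$, it follows from Propositions 4.1 and 2.2. Otherwise we may assume that $L<L_0$ for a fixed integer $L_0$. Consider step functions $F$ with jumps at the points $jL_0+1/2$, $j\ge1$, whose $j$-th level ranges freely over $[j(S+1),\,j(S+1)+1]$. They all correspond to members of $\mathcal H$. Independent uniform priors on the levels show that $\mathcal R_n^*$ is bounded away from zero. □

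### 7.8 Proofs of Corollaries 4.1 and 4.2

Sufficiency in Corollary 4.1 follows from Proposition 4.3. For necessity, take a subsequence with $a_n\to a<\infty$ and $S_n\to S_\infty$, along which $L$ is either bounded or tends to infinity. In the first case $\mathcal R_n^*$ does not tend to zero. In the second, Propositions 4.1, 2.2 and 2.1 give

$$
\liminf n\kappa\,\mathcal R_n^*\ge P_ma^{1/(2m+1)}+\Psi(S_\infty)>P_ma^{1/(2m+1)}=\lim n\kappa\,\rho_n^{\rm P}.
$$

For Corollary 4.2, put $\bar f(x)=f(\lceil nx\rceil/n)$. An interval $((i-1)/n,i/n]$ with a jump contributes at most $4M^2/n$ to $\|f-\bar f\|_{L_2}^2$. Every other such interval lies in a smooth segment of some length $l\ge1/n$. By the Sobolev interpolation inequality, the intervals in one segment contribute at most

$$
n^{-2}\int(f')^2\le Cn^{-2}\Big(\frac{M^2}l+l^{2m-2}\int(f^{(m)})^2\Big),
$$

with both integrals taken over that segment. Hence $\|f-\bar f\|_{L_2}^2=O(1/(n\kappa))$, which is $o(\rho_n^{\rm P})$ when $a_n\to\infty$. Since $\|\hat f-\bar f\|_{L_2}^2$ is the loss at the design points, the triangle inequality and Proposition 4.3 give both claims. □
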